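\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{The Performance Guarantee of Robust Sparse Sampling:\\ A Short Proof in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Sparse Sampling (RSS), due to Shazman, Lev-Yehudi, Benchetrit and Indelman, plans online in a Markov Decision Process whose transitions are known only up to a total variation error. Its guarantee was derived by discretizing a dual variable, taking a union bound over the search tree, and converting accurate action values into a good policy. We give a shorter proof that needs none of these steps. It bounds the expected error of a single backup and uses this bound twice: the planner's estimate is nearly optimal on average, and its policy earns nearly that average. The published statement needs one correction. With the printed horizon, a deterministic example violates the claimed accuracy $\epsilon$, and the last step of the original proof gives only $\epsilon/(1-\gamma)$, where $\gamma$ is the discount factor. We prove the bound $\epsilon/(1-\gamma)$ for the printed parameters. We also prove the full bound $\epsilon$, with the printed sample width or a smaller one, once the missing factor $1-\gamma$ is restored in the horizon.
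\end{abstract}

\section{Introduction}

When a Markov Decision Process (MDP) is too large to solve in advance, an agent can choose each action by simulating a few steps ahead. Sparse Sampling \citep{kearns} showed that this gives a near-optimal policy at a cost that does not depend on the number of states. That guarantee presumes a correct simulator. \emph{Robust MDPs} (RMDPs) drop this presumption and score a policy by its worst return over a set of models \citep{iyengar,nilim}.

\citet{shazman} combined the two ideas in \emph{Robust Sparse Sampling} (RSS). Their main theorem prescribes a horizon and a sample width for which the RSS policy should be $\epsilon$-optimal. The proof shows that a dual objective is Lipschitz and concentrates it on a grid. It then makes all nodes of the tree accurate simultaneously, chooses the width to offset the size of the tree, and bounds the loss of a policy that is nearly greedy with high probability.

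The value of a randomized policy is an expectation, so simultaneous accuracy is more than the theorem needs. We start from a different observation. If each sampled successor is taken \emph{together with its subtree}, the numbers entering a backup are independent and identically distributed. The backup is therefore close to the exact backup of their common law, whether or not the subtrees are accurate.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof.} We derive the guarantee from one estimate at one node and two geometric sums. The proof has no grid, no failure events and no count of the nodes in the tree.
\item \textbf{A corrected statement.} We show that the theorem is false with its printed horizon. We prove its conclusion, for the same algorithm under the same assumptions, after changing only that horizon.
\item \textbf{A sharper bound.} Our bound holds for every horizon and width. Its truncation term cannot be improved, and its sampling term does not grow with the horizon.
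\end{itemize}

\subsection{Related Work}

The closest work is \citet{shazman}, whose argument builds on \citet{kearns}. We know of no other proof of the RSS guarantee. \citet{kalif} adapt that argument to Wasserstein balls, and their failure probability still carries the size of the tree. The size of the tree also enters the bounds of \citet{pariente} for risk-averse sparse sampling. \citet{dam} analyze a different robust planner, based on Monte Carlo Tree Search.

The tools we combine are known. Recursions on moments of the error are used for nested and multilevel estimators of non-robust Bellman equations \citep{beck,meunier}. Controlling an empirical risk measure by the $L^1$ distance between distribution functions is the method of \citet{prashanth}. \citet{shi} exploit the fact that total variation uncertainty shrinks the range of the value function. Our Lemma~\ref{lem:policy} is an averaged form of the monotonicity argument used for rolling-horizon policies \citep{hll} and for sampled value iteration \citep{sidford}. We apply it to the mean output of the planner.

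\section{Preliminaries}

\subsection{Robust Markov Decision Process (RMDP)}

The setting is that of \citet{shazman}. The state space $\cS$ may be infinite, the action set $\cA$ is finite, rewards $r(s,a)$ lie in $[0,1]$, and $\gamma\in(0,1)$. All functions and kernels are measurable. We write $P_{s,a}f=\E_{s'\sim P_{s,a}}[f(s')]$ and $x_+=\max\{x,0\}$.

The planner samples from a nominal kernel $P^o$. The uncertainty set $\cP$ consists of the kernels within total variation distance $\rho\in(0,1]$ of $P^o$ at every state-action pair. In particular,
\begin{equation}\label{eq:tv}
P^o_{s,a}g-\rho\le P_{s,a}g\qquad\text{for all }P\in\cP\text{ and }g:\cS\to[0,1].
\end{equation}
Let $V^{\pi,P}$ be the expected discounted return of a possibly randomized policy $\pi$ under $P$. The robust values are $V^\pi=\inf_{P\in\cP}V^{\pi,P}$ and $V^*=\sup_\pi V^\pi$.

\paragraph{Assumption (Fail-State).}
Some state $s_f$ pays no reward, and $P^o$ and all kernels in $\cP$ are required to keep it absorbing.

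\subsection{Dual Form of the Robust Backup}

For a bounded random variable $Y\ge0$, define
\begin{equation}\label{eq:R}
R(Y)=\max_{0\le\eta\le 2/(\rho(1-\gamma))}\big\{(1-\rho)\eta-\E(\eta-Y)_+\big\},
\end{equation}
and let
\[
(Tf)(s)=\max_{a\in\cA}\big\{r(s,a)+\gamma R(f(s'_a))\big\},\qquad s'_a\sim P^o_{s,a}.
\]
Under the fail-state assumption, the robust Bellman equation \citep{iyengar} takes the dual form $V^*=TV^*$ \citep{panaganti}. The original analysis also starts from this fact, and Appendix~\ref{app:bellman} recalls its proof. We denote the exact finite-horizon values by $V_0=0$ and $V_d=TV_{d-1}$.

The only other result we use is Hoeffding's lemma \citep{hoeffding}: if $X\in[0,1]$, then $\E e^{\theta(X-\E X)}\le e^{\theta^2/8}$ for every real $\theta$.

\section{Robust Sparse Sampling (RSS)}

\subsection{RSS Algorithm}

RSS has a horizon $H$ and a width $C$. A call of depth $0$ returns $\hat V_0(s)=0$. A call of depth $d\ge1$ at $s$ draws, for each action $a$, independent successors $s'_{a,1},\dots,s'_{a,C}\sim P^o_{s,a}$. It obtains $Y_{a,i}=\hat V_{d-1}(s'_{a,i})$ by recursive calls with fresh samples and computes
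\begin{equation}\label{eq:rss}
\hat Q_d(s,a)=r(s,a)+\gamma\hat R(Y_{a,1},\dots,Y_{a,C}),\qquad
\hat V_d(s)=\max_{a\in\cA}\hat Q_d(s,a).
\end{equation}
Here $\hat R$ is \eqref{eq:R} evaluated at the empirical distribution of its arguments.

At each decision the agent makes a new call of depth $H$ and plays a maximizer $\hat a$ of $\hat Q_H(s,\cdot)$, with ties broken by a fixed rule. The law of $\hat a$ defines the stationary randomized \emph{RSS policy} $\pi$.

\subsection{The Backup as a Tail Integral}

Since $\eta-(\eta-Y)_+=\int_0^\eta\mathbf 1\{Y>t\}\,dt$, the objective in \eqref{eq:R} equals $\int_0^\eta(\Prob(Y>t)-\rho)\,dt$. The integrand is nonincreasing, so the best $\eta$ collects exactly its positive part:
\begin{equation}\label{eq:tail}
R(Y)=\int_0^\infty\big(\Prob(Y>t)-\rho\big)_+\,dt
\qquad\text{whenever }0\le Y\le\frac1{1-\gamma}.
\end{equation}
This is a form of the familiar variational formula for conditional value-at-risk \citep{rockafellar}. It removes the dual variable from the analysis.

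\section{Theoretical Analysis of RSS}

\subsection{Performance Guarantees}

Put $\lambda=\epsilon/3$ and $\delta=\lambda(1-\gamma)$. Theorem~1 of \citet{shazman}, in its arXiv version, asserts that $|V^\pi(s)-V^*(s)|\le\epsilon$ for the horizon $H=\lceil\log_\gamma\lambda\rceil$ and the width
\begin{equation}\label{eq:width}
\frac{2}{\lambda^2\rho^2(1-\gamma)^2}
\left(2H\ln\frac{2|\cA|H}{\lambda^2\rho^2(1-\gamma)^2}
+\ln\frac{2(8-4\rho)}{\delta\lambda(1-\gamma)\rho}\right).
\end{equation}
These parameters are defined only for $0<\epsilon<3$, since otherwise $H\le0$.

The original proof ends with the bound $2\lambda/(1-\gamma)+\delta/(1-\gamma)^2$, which equals $\epsilon/(1-\gamma)$ rather than $\epsilon$. Section~\ref{sec:example} shows that no proof can give $\epsilon$ for this horizon. Part (a) below shows that it suffices to replace $\lambda$ by $\delta$ in the horizon. Part (b) gives what holds with no change at all.

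Throughout, let
\[
\beta=\gamma(1-\rho),\qquad B=\frac1{1-\beta}\le\min\Big\{\frac1\rho,\frac1{1-\gamma}\Big\}.
\]

\begin{theorem}\label{thm:main}
For all integers $H,C\ge1$ and every $s\in\cS$, the RSS policy satisfies
\begin{equation}\label{eq:main}
0\le V^*(s)-V^\pi(s)\le\beta^HB+\frac{B}{1-\gamma}\sqrt{\frac{2\ln(2|\cA|)}{C}}.
\end{equation}
In particular, let $0<\epsilon<3$ and
\[
C\ge C_0:=\frac{2\ln(2|\cA|)}{\lambda^2\rho^2(1-\gamma)^2}.
\]
The width \eqref{eq:width}, evaluated at any $H\ge1$, meets this condition.
\begin{enumerate}
\item[(a)] If $H\ge\lceil\log_\gamma\delta\rceil$, then $|V^\pi(s)-V^*(s)|\le\epsilon$.
\item[(b)] If $H=\lceil\log_\gamma\lambda\rceil$, then $|V^\pi(s)-V^*(s)|\le\beta^HB+\epsilon/3\le\epsilon/(1-\gamma)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
By \eqref{eq:tail}, the sampling error of a backup is at most an integral of errors of empirical frequencies. Its mean is therefore at most
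\[
\kappa=B\sqrt{\frac{\ln(2|\cA|)}{2C}}.
\]
Let $v_d(s)=\E\hat V_d(s)$ be the mean output of the planner. We prove
\begin{equation}\label{eq:chain}
V^*\le V_H+\beta^HB,\qquad
V_H\le v_H+\frac\kappa{1-\gamma},\qquad
v_H\le V^\pi+\frac\kappa{1-\gamma}.
\end{equation}
The first inequality is the usual truncation bound. The second sums the one-node error over the depth of the recursion, and the third sums it along the agent's trajectory. Appendix~\ref{app:proofs} contains the complete proof.

\subsection{Computational Complexity}

Each decision uses $\sum_{d=1}^H(|\cA|C)^d$ samples, regardless of the size of $\cS$. The width $C_0$ is smaller than \eqref{eq:width} by a factor of at least $2H$. By \eqref{eq:main}, one may also replace $\rho$ in $C_0$ by $1-\beta$. The required width then stays bounded as $\rho\to0$.

\section{A Counterexample for the Printed Horizon}\label{sec:example}

\paragraph{Environment.}
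Fix $H\ge1$ and $\xi\in(0,1]$. The states are $x_0,\dots,x_H$ and $s_f$, and the nominal model is deterministic. Action \texttt{stop} leads to $s_f$. It pays $\xi$ at $x_0$ and nothing elsewhere. Action \texttt{go} leads from $x_i$ to $x_{\min\{i+1,H\}}$. It pays $1$ at $x_H$ and nothing elsewhere.

\paragraph{Model Uncertainty.}
Under any $P\in\cP$, each step follows the nominal transition with probability at least $1-\rho$. Always playing \texttt{go} from $x_0$ thus earns an expected reward of at least $(1-\rho)^t$ at each time $t\ge H$. Hence
\[
V^*(x_0)\ge\sum_{t\ge H}\beta^t=\beta^HB.
\]

\paragraph{Results.}
A call of depth $H$ at $x_0$ never reads the reward at $x_H$. For every $C$, it finds $\hat Q_H(x_0,\texttt{go})=0$ and $\hat Q_H(x_0,\texttt{stop})=\xi$, so RSS stops. Therefore $V^\pi(x_0)\le V^{\pi,P^o}(x_0)=\xi$, and
\[
V^*(x_0)-V^\pi(x_0)\ge\beta^HB-\xi.
\]
For $\gamma=0.9$, $\rho=0.01$ and $\epsilon=0.3$, the printed horizon is $H=22$, and $\beta^HB=0.891^{22}/0.109>0.72$. With $\xi=0.02$ the loss exceeds $0.7$, more than twice the claimed accuracy.

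Since $\xi$ is arbitrary, the first term of \eqref{eq:main} cannot be reduced. The printed claim thus fails for some RMDP whenever $\beta^HB>\epsilon$. By Theorem~\ref{thm:main}(b), it holds for every RMDP whenever $\beta^HB\le2\epsilon/3$.

\section{Conclusions}

The RSS guarantee follows from the expected error of a single backup, once the mean output of the planner is placed between the optimal value and the value of the policy. This argument also separates the two parameters. The horizon controls truncation and the width controls sampling error, and neither has to be chosen in terms of the other.

\paragraph{Limitations.}
The cost of RSS remains exponential in $H$, and we do not claim that the sampling term in \eqref{eq:main} is optimal. The proof uses independent subtrees, nonnegative rewards and zero leaf values, as in the original algorithm. Variants that share samples or use learned leaf values would need further argument.

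\appendix

\section{Proofs}\label{app:proofs}

We first read two properties of the backup from the tail integral.

\begin{proposition}\label{prop:R}
Let $Y,Z$ be random variables with values in $[0,1/(1-\gamma)]$.
\begin{enumerate}
\item[(i)] If $Y\le Z+c$ for a constant $c\ge0$, then $R(Y)\le R(Z)+(1-\rho)c$.
\item[(ii)] $R(Y)-R(Z)\le\E(Y-Z)_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:tail}. For (i), the integrand for $Y$ is at most $1-\rho$ on $[0,c]$, and $\Prob(Y>t)\le\Prob(Z>t-c)$ for $t>c$. For (ii), the integrand for $Y$ exceeds that for $Z$ by at most $\Prob(Z\le t<Y)$, whose integral is $\E(Y-Z)_+$.
\end{proof}

By (i) with $Z=0$, an exact or empirical backup of values in $[0,c]$ lies in $[0,1+\beta c]$. Since $1+\beta B=B$, induction places every $V_d$ and $\hat V_d$ in $[0,B]$, so \eqref{eq:tail} applies at every node. Likewise $\sup V^*\le1+\beta\sup V^*$, so $V^*\le B=V_0+B$. Applying $T$ to this inequality $H$ times and using (i) gives
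\begin{equation}\label{eq:trunc}
V^*\le V_H+\beta^HB.
\end{equation}

Now consider one call of depth $d\ge1$ at a fixed state $s$. For each $a$, the values $Y_{a,1},\dots,Y_{a,C}$ are i.i.d., because each is computed from its own successor and its own subtree. Write $s'_a=s'_{a,1}$ and $Y_a=Y_{a,1}=\hat V_{d-1}(s'_a)$. The number $R(Y_a)$ is deterministic: it depends only on the law of $Y_a$, which includes the randomness of both the successor and the subtree. Define the error of the call by
\[
\Delta=\max_{a\in\cA}\big|\hat Q_d(s,a)-r(s,a)-\gamma R(Y_a)\big|.
\]

\begin{lemma}\label{lem:node}
For every $s$ and $d\ge1$, we have $\E\Delta\le\kappa=B\sqrt{\ln(2|\cA|)/(2C)}$.
\end{lemma}

\begin{proof}
Let
\[
D_a(t)=\frac1C\sum_{i=1}^C\mathbf 1\{Y_{a,i}>t\}-\Prob(Y_a>t),\qquad M(t)=\max_a|D_a(t)|.
\]
Since $x\mapsto(x-\rho)_+$ is $1$-Lipschitz, \eqref{eq:rss} and \eqref{eq:tail} give $\Delta\le\int_0^BM(t)\,dt$. We bound the mean of $M(t)$ in the standard way. By Jensen's inequality and Hoeffding's lemma, for $\theta>0$,
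\[
e^{\theta\E M(t)}\le\sum_a\E\big[e^{\theta D_a(t)}+e^{-\theta D_a(t)}\big]\le2|\cA|\,e^{\theta^2/(8C)}.
\]
The choice $\theta=\sqrt{8C\ln(2|\cA|)}$ yields $\E M(t)\le\kappa/B$. Integrate over $t\in[0,B]$.
\end{proof}

The first use of this estimate shows that, on average, RSS does not underestimate by much.

\begin{lemma}\label{lem:value}
For every $s$ and $d\ge0$, we have $\E\big(V_d(s)-\hat V_d(s)\big)_+\le\kappa/(1-\gamma)$.
\end{lemma}

\begin{proof}
Both values vanish at $d=0$. For $d\ge1$, let $a$ attain the maximum in $V_d(s)=(TV_{d-1})(s)$. Then
\begin{align*}
V_d(s)-\hat V_d(s)\le V_d(s)-\hat Q_d(s,a)
&\le\gamma\big[R(V_{d-1}(s'_a))-R(Y_a)\big]+\Delta\\
&\le\gamma\,\E\big(V_{d-1}(s'_a)-\hat V_{d-1}(s'_a)\big)_++\Delta\\
&\le\frac{\gamma\kappa}{1-\gamma}+\Delta.
\end{align*}
The second line is Proposition~\ref{prop:R}(ii). The third is the induction hypothesis, applied conditionally on $s'_a$. The last expression is nonnegative, so it also bounds the positive part of the left side. By Lemma~\ref{lem:node}, its mean is at most $\kappa/(1-\gamma)$.
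\end{proof}

The second use shows that the policy earns nearly its mean estimate $v_H=\E\hat V_H$ in every admissible model.

\begin{lemma}\label{lem:policy}
For every $s$, we have $v_H(s)\le V^\pi(s)+\kappa/(1-\gamma)$.
\end{lemma}

\begin{proof}
Deleting the last level of a depth-$H$ tree gives a depth-$(H-1)$ tree, with nonnegative values replaced by zero at the new leaves. Backups are monotone by Proposition~\ref{prop:R}(i), so $v_{H-1}\le v_H$.

Fix $P\in\cP$ and consider a call of depth $H$ at $s$. Let $g_t(x)=\Prob(\hat V_{H-1}(x)>t)$, so that $\Prob(Y_a>t)=P^o_{s,a}g_t$. By \eqref{eq:tail} and \eqref{eq:tv},
\[
R(Y_a)=\int_0^\infty(P^o_{s,a}g_t-\rho)_+\,dt
\le\int_0^\infty P_{s,a}g_t\,dt
=P_{s,a}v_{H-1}\le P_{s,a}v_H.
\]
Hence $\hat Q_H(s,a)\le r(s,a)+\gamma P_{s,a}v_H+\Delta$ for all actions at once. At the chosen action $\hat a$, the left side is $\hat V_H(s)$. Taking expectations and using Lemma~\ref{lem:node},
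\[
v_H(s)\le\sum_a\pi(a\mid s)\big[r(s,a)+\gamma P_{s,a}v_H\big]+\kappa.
\]
This holds at every state and $v_H$ is bounded, so iterating it gives $v_H\le V^{\pi,P}+\kappa/(1-\gamma)$. Take the infimum over $P\in\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $V^\pi\le V^*$ by definition. Inequality \eqref{eq:trunc} and Lemmas~\ref{lem:value} and~\ref{lem:policy} give the three inequalities in \eqref{eq:chain}. Their sum is
\[
V^*-V^\pi\le\beta^HB+\frac{2\kappa}{1-\gamma},
\]
which is \eqref{eq:main}.

For $\lambda<1$ and $H\ge1$, the first logarithm in \eqref{eq:width} is at least $\ln(2|\cA|)$ and the second is positive. That width is therefore at least $2HC_0$. For any $C\ge C_0$, the last term of \eqref{eq:main} is at most $B\rho\lambda\le\lambda=\epsilon/3$. Finally, $\beta^HB\le\gamma^H/(1-\gamma)$, which is at most $\epsilon/3$ in case (a) and at most $\epsilon/(3(1-\gamma))$ in case (b).
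\end{proof}

\section{Further Details on the Dual Bellman Equation}\label{app:bellman}

For completeness, we verify the known identity $V^*=TV^*$ on a general state space. By Proposition~\ref{prop:R}(i), $T$ is a $\beta$-contraction on the measurable functions from $\cS$ to $[0,1/(1-\gamma)]$. Let $W$ be its fixed point. Then $W(s_f)=\beta W(s_f)$, so $W(s_f)=0$.

By \eqref{eq:tv} and \eqref{eq:tail}, $R(W(s'_a))\le P_{s,a}W$ for every $P\in\cP$. A policy that attains the maximum in $TW$ therefore earns at least $W$ in every model. Thus $V^*\ge W$.

Conversely, for each $(s,a)$ let $q=\min\{t\ge0:P^o_{s,a}(W>t)\le\rho\}$. Move to $s_f$ all the nominal mass of $\{W>q\}$, together with the fraction of the mass of $\{W=q\}$ that brings the total to $\rho$. This defines a measurable kernel $P^\dagger\in\cP$ with
\[
P^\dagger_{s,a}(W>t)=\big(P^o_{s,a}(W>t)-\rho\big)_+\qquad\text{for all }t\ge0.
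\]
By \eqref{eq:tail}, $W(s)=\max_a\{r(s,a)+\gamma P^\dagger_{s,a}W\}$. No policy earns more than $W$ under $P^\dagger$, so $V^*\le W$.

\end{document}
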